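# Oracle regression under contamination: the exact leverage condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust regression should ignore bad leverage points and use good ones. We determine when both can be done at no asymptotic cost. A minority of the observations are 'outliers', with arbitrary regressors and with errors of at least $\Delta_n$ standard deviations. The 'good' observations are i.i.d. and of fixed dimension. Their errors are symmetric and regular. Their regressors need no moments, but must not be too concentrated on hyperplanes. We show that some estimator is asymptotically equivalent to least squares on the 'good' observations if and only if $\Delta_n^2(1-H_n)$ diverges, where $H_n$ is the largest hat value of a clean sample. In the Least Trimmed Squares model $\Delta_n^2$ is of order $\log n$, so hat values may even tend to one. A forward search attains the boundary without knowing the number of 'outliers'.

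## 1 Introduction

An observation with a remote regressor can be the most informative in the sample or the most damaging. It is a good leverage point if it follows the regression, and a bad leverage point otherwise. We ask when an estimator can make full use of the former while ignoring the latter.

A simple regression with a Cauchy regressor shows the difficulty. With clean data, the ordinary least squares (OLS) slope converges at rate $n$, and a handful of observations carry most of the information. Now add 20% 'outliers' with regressors of any size. Trimming the regressors at a fixed quantile reduces the rate to $n^{1/2}$. The Least Trimmed Squares (LTS) estimator of Rousseeuw (1984) keeps remote points, but it may prefer a line through remote 'outliers'. Stefanski (1991) and Rousseeuw (1994) discuss the conflict between robustness and efficiency at designs with good leverage points.

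Berenguer-Rico and Nielsen (2023), henceforth BN, study leverage in the LTS model of Berenguer-Rico et al. (2023), where 'outlier' errors lie beyond the range of the 'good' errors. They prove an oracle property: LTS has the same expansion as the infeasible OLS estimator on the 'good' observations. Inference is then unaffected by the contamination. Their result requires the number of 'good' observations to be known. With normal errors it also requires that every observation, 'good' or not, has a hat value of order $(\log n)/n$ relative to the 'good' sample. This leaves open how much leverage is compatible with the oracle property when any estimator may be used.

We answer this question for i.i.d. 'good' observations of fixed dimension with symmetric errors. Let the 'outlier' errors be at least $\Delta_n$ standard deviations, and let $H_n$ be the largest hat value of a clean sample of size $n$. Under the regularity conditions of Theorem 3.5, an estimator with the oracle property exists if and only if
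$$\Delta_n^2(1-H_n)\to\infty\quad\text{in probability.}\tag{1.1}$$
The 'outlier' regressors are unrestricted. In the LTS model the condition is $(1-H_n)\log n\to\infty$. This is much weaker even than the classical condition $H_n\to0$ of Huber (1973), and it holds in the Cauchy example.

Condition (1.1) has a diagnostic meaning. Shifting one response by $\Delta_n$ standard deviations shifts its standardized OLS residual by $\Delta_n(1-H)^{1/2}$, where $H$ is its hat value. Thus, (1.1) says that a textbook residual check would expose a single shifted response at any point of a clean design. Asymptotically, this is also enough to overcome a coordinated minority of 'outliers' placed anywhere.

The estimator, which we call the ladder estimator, starts in the centre of the design and doubles a leverage cap in each round. A point is judged only when the points already accepted predict it well enough. We also prove the oracle property for non-identically distributed designs, and for time series regressors with bounded sample second moments.

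The construction borrows from earlier work. Growing a clean subset is the idea of Hadi and Simonoff (1993) and of the Forward Search (Atkinson and Riani, 2000). Gervini and Yohai (2002) and Sun et al. (2021) use growing cut-offs to obtain full efficiency in samples without bad leverage. Klooster and Nielsen (2025) prove an oracle property for redescending location estimators when the 'outliers' diverge. Our proofs use the reweighting lemma of Cohen et al. (2015), who relate leverage to uniform subsampling in numerical linear algebra.

Other recent work treats leverage differently. Berenguer-Rico and Nielsen (2026) extend the LTS theory to cointegration. Pensia et al. (2020) filter out remote regressors. Diakonikolas et al. (2026) show that large regressors help when only the responses are contaminated. We know of no earlier necessary and sufficient design condition for the existence of an oracle estimator.

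Section 2 gives the model and the estimator. Section 3 has the asymptotic results, Section 4 has examples and Section 5 concludes. Proofs are in the Appendices.

## 2 The model and the ladder estimator

Consider the regression
$$y_i=x_i'\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $x_i\in\mathbb R^p$, and $p$ and $\sigma>0$ are fixed. Everything else may depend on $n$. The 'good' observations form an unknown, non-random index set $\zeta_n$ with $h$ elements. The 'outliers' may depend on the 'good' observations in any way. They are only required to satisfy
$$\mathsf P\Big(\min_{j\notin\zeta_n}|\varepsilon_j|\ge\Delta_n\Big)\to1.\tag{2.2}$$

**Model 1 (The LTS model).** *Given all regressors, the 'good' errors are i.i.d. $\mathsf N(0,1)$. An 'outlier' error equals $\max_{i\in\zeta_n}\varepsilon_i+\xi_j$ if $\xi_j>0$ and $\min_{i\in\zeta_n}\varepsilon_i+\xi_j$ if $\xi_j<0$. The $\xi_j$ are independent of each other and of the 'good' errors, and have arbitrary distributions without an atom at zero.*

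The normal extremes equal $\pm(2\log h)^{1/2}+o_{\mathsf P}(1)$. Hence, when $h>n/2$, Model 1 satisfies (2.2) with $\Delta_n^2=\log n$.

For an index set $\zeta$, let $\hat\beta_\zeta$ and $\hat\sigma^2_\zeta$ be the OLS estimator and the mean squared OLS residual. Put $Q_\zeta=\sum_{i\in\zeta}x_ix_i'$ and $Q=Q_{\zeta_n}$. With $0/0=0$, define
$$v(x|\zeta)=\sup_\delta\frac{(x'\delta)^2}{\delta'Q_\zeta\delta},\qquad H(\zeta)=\max_{i\in\zeta}v(x_i|\zeta),\qquad L(\zeta)=\max_{i\in\zeta}v(x_i|\zeta\setminus\{i\}),$$
where empty maxima are zero. When $Q_\zeta$ is invertible, $v(x|\zeta)=x'Q_\zeta^{-1}x$ is the scaled variance of the fitted value at $x$. Thus, $H$ is the largest hat value and $L$ is its leave-one-out version. They satisfy $1+L=1/(1-H)$.

The estimator uses a fraction $\kappa$, two sequences $g_n,c_n$ and the redescending function
$$\psi_c(u)=\operatorname{sign}(u)\min\{|u|,\max(2c-|u|,0)\}.$$
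This function equals $u$ on $[-c,c]$, vanishes outside $[-2c,2c]$ and has Lipschitz constant one.

**Algorithm 1 (The ladder estimator).**

*Start.* Let $\tilde\beta$ minimize the $\lceil\kappa n\rceil$th smallest absolute residual (Rousseeuw, 1984), and let $\tilde s$ be the minimum. Let $\tilde\ell$ be the $\lceil\kappa n\rceil$th smallest of $|x_1|,\dots,|x_n|$. Define
$$\tilde\zeta=\{j:\ |x_j|\le g_n^{1/4}\tilde\ell,\ \ |y_j-x_j'\tilde\beta|\le g_n^{1/4}\tilde s\}.$$
Set $c=c_n\tilde s$, $\zeta=\tilde\zeta$ and $b=\hat\beta_{\tilde\zeta}$.

*Rounds.* For $m=2^{\lceil\log_2n\rceil},\dots,4,2,1$, replace $(\zeta,b)$ by
$$\zeta^+=\zeta\cup\{j:\ v(x_j|\zeta)\le g_n/m,\ \ |y_j-x_j'b|\le3c\},\tag{2.3}$$
$$b^+=b+Q_{\zeta^+}^{-1}\sum_{i\in\zeta^+}x_i\psi_c(y_i-x_i'b).\tag{2.4}$$

*Output.* The final values are $\hat\zeta$ and $\hat\beta$. The mean of $(y_i-x_i'\hat\beta)^2$ over $\hat\zeta$ is $\hat\sigma^2$.

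If $Q_{\tilde\zeta}$ is singular, the output is arbitrary. The algorithm does not use $h$ or $\sigma$. After the start it takes $O(n\log n)$ operations.

## 3 Asymptotics

We let $\#\zeta$ denote the number of elements in $\zeta$. Matrix inequalities refer to the positive semi-definite order.

### 3.1 Boundedness

The start requires conditions only on the bulk of the 'good' observations.

**Assumption 3.1.** *Suppose*

*(i) **'Good' errors:** there is a filtration $(\mathcal F_i)_{i\ge0}$ such that, for $i\in\zeta_n$, $x_i$ is $\mathcal F_{i-1}$-measurable and $\varepsilon_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_{i-1}$, $\varepsilon_i$ has a symmetric density bounded by $\mu$, and $\mathsf E(|\varepsilon_i|^{2r}|\mathcal F_{i-1})\le\mu$, for constants $\mu<\infty$ and $1<r\le2$.*

*(ii) **Frequency of 'good' observations:** $h/n\to\lambda$, where $1-\lambda+\xi\lambda<\kappa<\lambda$ for some $\xi>0$.*

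*(iii) **Small regressors:** $\lim_{a\to0}\limsup_n\mathsf P\{F_n(a)>\xi\}=0$, where $F_n(a)=\sup_{|\delta|=1}h^{-1}\sum_{i\in\zeta_n}1_{(|x_i'\delta|\le a)}$.*

*(iv) **Large regressors:** $\lim_{K\to\infty}\limsup_n\mathsf P\{h^{-1}\sum_{i\in\zeta_n}1_{(|x_i|>K)}>\tau\}=0$ for all $\tau>0$.*

A suitable $\kappa$ exists when $\xi<2-\lambda^{-1}$. This is the condition of BN, here imposed on the 'good' regressors only. If $\xi$ can be taken arbitrarily small, then $\kappa=1/2$ works for every $\lambda>1/2$.

**Assumption 3.2.** *Suppose (2.2) holds, while $g_n\to\infty$, $g_n=o(c_n^2)$ and $c_n=o(\Delta_n)$.*

**Theorem 3.1.** *Suppose Assumptions 3.1, 3.2. Then $\tilde\beta-\beta$, $\tilde s$, $1/\tilde s$, $\tilde\ell$, $1/\tilde\ell$ and $nQ_{\tilde\zeta}^{-1}$ are $O_{\mathsf P}(1)$. Moreover, $\mathsf P(\tilde\zeta\subset\zeta_n)\to1$ and $\#(\zeta_n\setminus\tilde\zeta)=o_{\mathsf P}(n)$.*

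The initial set therefore holds nearly all 'good' observations. With heavy-tailed regressors it may still hold a vanishing share of their information.

### 3.2 Selection of 'good' observations

The next assumption allows the rounds to recover the remaining information.

**Assumption 3.3.** *Suppose one of the following.*

*(A) **Exogenous regressors:** the 'good' regressors are $\mathcal F_0$-measurable. Let $J_\rho$ retain each index of $\zeta_n$ with probability $\rho$, independently of other indices and of the data. Put $\pi_n(\rho)=\mathsf P\{L(J_\rho)>g_n|\mathcal F_0\}$. For every $M_n\to\infty$, the maximum of $\pi_n(\rho)$ over $\rho\in\{1/2,1/4,\dots\}$ with $\rho\ge M_n/n$ is $o_{\mathsf P}(1)$.*

*(B) **Predetermined regressors:** $\sum_{i\in\zeta_n}|x_i|^2=O_{\mathsf P}(n)$.*

Part (A) involves subsamples because remote points can mask each other. For i.i.d. regressors it follows from a condition on full samples, see Lemma A.4.

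**Theorem 3.2.** *Suppose Assumptions 3.1, 3.2, 3.3. Let $C=\{i\in\zeta_n:\sigma|\varepsilon_i|\le2c\}$. Then $\mathsf P(C\subset\hat\zeta\subset\zeta_n)\to1$.*

Thus, no 'outlier' is accepted, and no 'good' observation with a moderate error is lost, whatever its leverage.

The proof rests on a balance. In round $m$, at most $m$ elements of $C$ are missing. Whichever they are, the squared, normalized estimation error is $O_{\mathsf P}(m)$. The points examined have $v\le g_n/m$. Their fitted values therefore have squared errors of order $g_n$, which is too small to hide an 'outlier'.

### 3.3 Asymptotic expansion

**Theorem 3.3.** *Suppose Assumptions 3.1, 3.2, 3.3. Then*

*(a) $Q^{1/2}(\hat\beta-\hat\beta_{\zeta_n})=o_{\mathsf P}(1)$;*

*(b) $Q^{-1/2}Q_{\hat\zeta}Q^{-1/2}=I_p+o_{\mathsf P}(1)$;*

*(c) $\hat\sigma^2-\hat\sigma^2_{\zeta_n}=o_{\mathsf P}(1)$ and $\#\hat\zeta/h=1+o_{\mathsf P}(1)$.*

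Suppose, in particular, that the 'good' errors are i.i.d. $\mathsf N(0,1)$ and independent of the 'good' regressors. Given these regressors, $Q^{1/2}(\hat\beta_{\zeta_n}-\beta)/\sigma$ is then standard normal whenever $Q$ is invertible. It follows that, for any $a\ne0$,
$$\frac{a'(\hat\beta-\beta)}{\hat\sigma(a'Q_{\hat\zeta}^{-1}a)^{1/2}}\xrightarrow{\mathsf D}\mathsf N(0,1),\qquad\frac{(\hat\beta-\beta)'Q_{\hat\zeta}(\hat\beta-\beta)}{\hat\sigma^2}\xrightarrow{\mathsf D}\chi^2_p.\tag{3.1}$$
No correction factor or tail index has to be estimated.

### 3.4 A lower bound

We now consider all estimators. They may use $h$, $\sigma$, $\Delta_n$ and the distributions of the 'good' regressors and errors, but not $\zeta_n$.

**Assumption 3.4.** *The 'good' errors are i.i.d. and independent of the 'good' regressors. Their density $f$ does not depend on $n$, and is symmetric, positive and absolutely continuous. It has finite Fisher information, unit variance and a finite moment of some order above two.*

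This covers normal, Laplace and $\mathsf t_d$ errors with $d>2$.

**Theorem 3.4.** *Suppose Assumption 3.4, $h<n$, $h\to\infty$ and $\Delta_n\to\infty$. The 'good' regressors may have any joint distribution. For each $\eta>0$ there is an $\alpha>0$, depending only on $\eta$ and $f$, with the following property. For every estimator $b$ there are 'outliers' satisfying (2.2), and non-random choices of $\beta$ and of the order of the observations, such that*
$$\mathsf P\{|Q^{1/2}(b-\beta)|\ge\sigma\Delta_n\}\ge\alpha\,\mathsf P\{L(\zeta_n)\ge\eta\Delta_n^2\}-o(1).$$
*If $f$ is normal and $\Delta_n^2=2\log h$, the 'outliers' can be chosen to follow Model 1.*

The damage is done by one 'outlier' that shares its regressor with the most isolated 'good' point.

### 3.5 Main result

Let the 'good' regressors be i.i.d. copies of a vector $x$ whose distribution does not depend on $n$. Let $H_n$ and $L_n$ be the values of $H$ and $L$ for $n$ such copies.

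A *contamination sequence* specifies, for each $n$, non-random $\beta$ and $\zeta_n$ with $h/n\to\lambda$, and 'outliers' satisfying (2.2). An estimator $b$ has the *oracle property* if $Q^{1/2}(b-\hat\beta_{\zeta_n})=o_{\mathsf P}(1)$ for every contamination sequence.

**Theorem 3.5.** *Suppose Assumption 3.4, $1/2<\lambda<1$ and $\sup_{\delta\ne0}\mathsf P(x'\delta=0)<2-\lambda^{-1}$. Let $\Delta_n>0$ be non-decreasing with $\Delta_{2n}=O(\Delta_n)$. Then the following are equivalent.*

*(a) $\Delta_n^2(1-H_n)\to\infty$ in probability.*

*(b) Some estimator has the oracle property.*

*(c) For suitable $\kappa,g_n,c_n$, the ladder estimator satisfies the conclusions of Theorems 3.2, 3.3 for every contamination sequence.*

*If $\Delta_n\to\infty$ and (a) fails, then no estimator even achieves $Q^{1/2}(b-\beta)=O_{\mathsf P}(1)$ for every contamination sequence.*

*The same statements hold, with $\log n$ in place of $\Delta_n^2$, when the contamination sequences are those following Model 1.*

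**Remark 3.1.** The proof shows that any non-decreasing $g_n$ with $\mathsf P(L_n>g_n)\to0$ works, subject to Assumptions 3.1(ii) and 3.2. Consider Model 1 with $\lambda>1/2$. The single choice $\kappa=1/2$, $g_n=c_n=(\log n)^{1/3}$ then covers every regressor distribution with $L_n=O_{\mathsf P}(1)$ and $\mathsf P(x'\delta=0)=0$ for all $\delta\neq0$.

## 4 Examples of regressors

Details for Examples 4.2–4.4 are in Appendix B.

**Example 4.1. Regular and time series regressors.** Assumptions 3.1(i, iii) and 3.2(ii) of BN imply our Assumption 3.1(ii–iv), for a suitable $\kappa$, and Assumption 3.3(B). With errors as in Assumption 3.1(i), Theorem 3.3 therefore covers the polynomial, stationary, random walk and binary regressors treated by BN. Their tail conditions on the regressors and their conditions on the 'outlier' regressors are not needed.

**Example 4.2. Infinite variance.** Let $x'=(1,z')$. Suppose $z$ is regularly varying with index $0<\nu<2$ and a spectral measure that is not concentrated on a hyperplane. The multivariate Cauchy distribution is an example. Then $L_n=O_{\mathsf P}(1)$, so (1.1) holds whenever $\Delta_n\to\infty$. Under the other conditions of Theorem 3.5, the slopes are estimated at the clean rate $n^{1/\nu+o(1)}$. With normal errors, (3.1) applies.

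**Example 4.3. The boundary.** Let $x=\exp(E^\gamma)$ be scalar, with $E$ standard exponential and $\gamma>0$. In Model 1 the oracle property is attainable if and only if $\gamma\le1$. The boundary $\gamma=1$ is a Pareto distribution.

**Example 4.4. LTS does not attain the boundary.** Consider Model 1 with $\sigma=1$, $1/2<\lambda<1$ and $x_i'=(1,z_i)$. Let the 'good' $z_i$ be i.i.d. uniform on $[-10,10]$. Let all 'outliers' have $z_j=n$ and $\xi_j=dn$ for a small $d>0$. Then LTS is inconsistent, even with known $h$, whereas the ladder estimator satisfies (3.1). BN observe a similar failure of LTS in their sixth simulation design.

## 5 Discussion

For i.i.d. 'good' observations with regular, symmetric errors, we have found exactly when a minority of gross 'outliers' costs nothing asymptotically. The answer involves the size of the 'outlier' errors and the largest 'good' hat value. The 'outlier' regressors play no part, and remote regressors need not be discarded.

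The results have limits. The dimension is fixed. Symmetry is used to avoid bias when the cut-off grows slowly. For designs that are not i.i.d., Theorems 3.3 and 3.4 give a sufficient and a necessary condition, which need not coincide. Lagged dependent variables with infinite variance are not covered. Finally, the theory is asymptotic, and we have not studied the choice of $g_n$ and $c_n$ in finite samples.

## A Proofs

By scale equivariance we set $\sigma=1$. Sums without a stated range run over $\zeta_n$. We often use the projection inequality
$$\Big|Q_\zeta^{-1/2}\sum_{i\in\zeta}x_ia_i\Big|^2\le\sum_{i\in\zeta}a_i^2.\tag{A.1}$$

### A.1 Boundedness

**Proof of Theorem 3.1.** The counting argument follows BN and Johansen and Nielsen (2019). Let $q=\lceil\kappa n\rceil$. By Assumption 3.1(ii) there is a $\tau>0$ such that, for large $n$, we have $q\le(1-\tau)h$ and any $q$ observations include at least $(\xi+2\tau)h$ 'good' ones.

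*(a) The initial estimator.* Let $K_n^2=\sum\varepsilon_i^2/(\tau h)=O_{\mathsf P}(1)$. At most $\tau h$ 'good' errors exceed $K_n$ in absolute value, so $\tilde s\le K_n$. Among the $q$ observations with the smallest absolute residuals, at least $(\xi+\tau)h$ are 'good' and have $|\varepsilon_i|\le K_n$. These satisfy $|x_i'(\tilde\beta-\beta)|\le2K_n$. Hence, $F_n(a)\le\xi$ implies $|\tilde\beta-\beta|\le2K_n/a$. It also implies $\tilde\ell>a$, since $F_n(\tilde\ell)>\xi$. Assumption 3.1(iii, iv) now shows that $\tilde\beta-\beta$, $1/\tilde\ell$ and $\tilde\ell$ are $O_{\mathsf P}(1)$.

*(b) Lower bound for the scale.* Fix $s>0$ with $4\mu s<\tau$. For large $K$ it holds with large probability that $|\tilde\beta-\beta|\le K$ and that at most $\tau h$ 'good' regressors have $|x_i|>K$. Cover the ball of radius $K$ by a finite net with mesh $s/K$. If also $\tilde s\le s$, then some net point $b$ has $|\varepsilon_i-x_i'b|\le2s$ for at least $\tau h$ 'good' indices. Each such inequality has conditional probability at most $4\mu s<\tau$ given $\mathcal F_{i-1}$. By Chebyshev's inequality for martingales, the probability that such a net point exists vanishes. Thus, $1/\tilde s=O_{\mathsf P}(1)$.

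*(c) The initial set.* Any $j\in\tilde\zeta$ has $|\varepsilon_j|\le g_n^{1/4}(\tilde s+\tilde\ell|\tilde\beta-\beta|)=o_{\mathsf P}(\Delta_n)$, so $\mathsf P(\tilde\zeta\subset\zeta_n)\to1$. With probability tending to one, $\tilde\zeta$ contains all 'good' $i$ with $|x_i|,|\varepsilon_i|\le g_n^{1/8}$. This leaves out $o_{\mathsf P}(n)$ 'good' indices. Finally, if $\tilde\zeta\subset\zeta_n$, $\#\tilde\zeta\ge(\xi+\tau)h$ and $F_n(a)\le\xi$, then $Q_{\tilde\zeta}\ge\tau a^2hI_p$. ∎

### A.2 Selection of 'good' observations

The first lemma is a ridge version of Lemma 1 of Cohen et al. (2015). We prove it by viewing $A$ as an M-estimator of scatter (Maronna, 1976).

**Lemma A.1.** *For any vectors $x_i$, $i\in\zeta_n$, and any $\alpha>0$ there is a positive definite $A$ such that*
$$A=I_p+\sum w_ix_ix_i',\qquad w_i=\min(1,\alpha/t_i),\qquad t_i=x_i'A^{-1}x_i.$$
*Moreover, $w_it_i=\min(t_i,\alpha)$ and $\sum w_it_i\le p$.*

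**Proof.** Let $\varphi(t)=\int_0^t\min(1,\alpha/u)\,du\ge0$. Consider $\operatorname{tr}P-\log\det P+\sum\varphi(x_i'Px_i)$ for positive definite $P$. This function is differentiable, and it diverges when an eigenvalue of $P$ tends to zero or infinity. It therefore has a minimizer, which can be chosen measurably. The first order condition is the stated equation for $A=P^{-1}$. Finally, $\sum w_it_i=\operatorname{tr}\{A^{-1}(A-I_p)\}\le p$. ∎

Below, $m$ takes the values used in the rounds and the additional value $0$, with $1/0=\infty$. Given positive definite matrices $A_m$, define for $i\in\zeta_n$
$$t_{im}=x_i'A_m^{-1}x_i,\qquad u_{im}=\min\{t_{im},1/(4m)\},\qquad T_m=\{i\in\zeta_n:t_{im}>1/(4m)\}.$$
By Theorem 3.1 we can fix $1\le N_n=o(n)$ with $\mathsf P\{\#(\zeta_n\setminus\tilde\zeta)\le N_n\}\to1$. We take $n$ so large that $g_n\ge1$.

**Lemma A.2.** *Suppose Assumptions 3.1, 3.2, 3.3. For each $\omega>0$ there are a constant $\bar p$, $\mathcal F_0$-measurable matrices $A_m$ and events $\Omega_n$ with $\mathsf P(\Omega_n)\ge1-\omega$ for large $n$, such that on $\Omega_n$*

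*(a) $A_0\le Q$, and $\sum u_{im}\le\bar p$ for all $m\ge0$;*

*(b) for $m\ge1$, $Q_\zeta\ge A_m/4$ whenever $\tilde\zeta\subset\zeta\subset\zeta_n$ and $\sum_{i\in\zeta_n\setminus\zeta}u_{im}\le1/2$;*

*(c) for $1\le m\le2N_n$, at most $m/2$ 'good' indices have $t_{im}>g_n/(4m)$.*

**Proof.** *Case (B).* Choose $\vartheta>0$ and $\bar p$ so that, with probability at least $1-\omega$, we have $\tilde\zeta\subset\zeta_n$, $Q_{\tilde\zeta}\ge\vartheta nI_p$ and $\sum|x_i|^2\le\bar p\vartheta n$. Let $A_m=\vartheta nI_p$ for all $m$. Then (a) and (b) are immediate. The count in (c) is at most $4m\bar p/g_n$, which is at most $m/2$ for large $n$.

*Case (A).* Let $A_0=Q$, or $I_p$ if $Q$ is singular. For $m\ge1$ take $A_m$ from Lemma A.1 with $\alpha=1/(4m)$. Let $\Omega_n$ be the event that $\tilde\zeta\subset\zeta_n$, $Q_{\tilde\zeta}\ge I_p$ and $\pi_n(\rho)\le1/(128p)$ for all $\rho\in\{1/2,1/4,\dots\}$ with $\rho\ge1/(32pN_n)$. Then $\mathsf P(\Omega_n)\to1$, and (a) holds with $\bar p=p$.

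For (b), let $B=\sum_{i\in\zeta_n\setminus\zeta}w_ix_ix_i'$. Then $\operatorname{tr}(A_m^{-1}B)\le1/2$, so $B\le A_m/2$. Thus, $A_m/2\le A_m-B\le I_p+Q_\zeta\le2Q_\zeta$.

For (c), choose a power of two, $\rho$, with $1/(16pm)<\rho\le1/(8pm)$. Let $j$ have $t_{jm}>g_n/(4m)$, so that $j\in T_m$. We condition on $\mathcal F_0$. Since $\#T_m\le4pm$ by (a), the event $J_\rho\cap T_m=\{j\}$ has probability at least $\rho(1-4pm\rho)\ge\rho/2$.

Put $\delta=A_m^{-1}x_j$. As $w_i=1$ outside $T_m$, the sum $\sum_{i\in J_\rho\setminus T_m}(x_i'\delta)^2$ has mean at most $\rho\,\delta'A_m\delta=\rho t_{jm}$. It is independent of $J_\rho\cap T_m$, and it is at most $2\rho t_{jm}$ with probability at least $1/2$. When both events occur,
$$L(J_\rho)\ge\frac{(x_j'\delta)^2}{2\rho t_{jm}}=\frac{t_{jm}}{2\rho}>g_n.$$
The events for different $j$ are disjoint. More than $m/2$ such indices would therefore give $\pi_n(\rho)>m\rho/8>1/(128p)$, which is impossible on $\Omega_n$. ∎

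In the rest of this section and in Section A.3, order symbols refer to variables multiplied by $1_{\Omega_n}$. This suffices because $\omega$ is arbitrary.

To handle the data-dependent cut-off $c$, let $\chi_t(u)=\operatorname{sign}(u)1_{(t<|u|<2t)}$. Direct integration gives
$$\psi_c(u)=2\int_0^c\chi_t(u)\,dt,\qquad u=2\int_0^\infty\chi_t(u)\,dt.\tag{A.2}$$
Define
$$U=\max_{m\ge0}\sum u_{im}\varepsilon_i^2,\qquad V_m(a)=2\int_a^\infty\Big|\sum_{i\in\zeta_n\setminus T_m}A_m^{-1/2}x_i\chi_t(\varepsilon_i)\Big|\,dt.$$

**Lemma A.3.** *In the setting of Lemma A.2, the variables $U$, $V_0(0)$ and $V=\max_{m\ge1}m^{-1/2}V_m(0)$ are $O_{\mathsf P}(1)$. Further, $V_0(a_n)=o_{\mathsf P}(1)$ if $a_n\to\infty$.*

**Proof.** For each $m$, multiply the $i$th summands by the indicator of $\sum_{l\in\zeta_n,l\le i}u_{lm}\le\bar p$. This indicator is $\mathcal F_{i-1}$-measurable and equals one on $\Omega_n$. We may thus assume that $\sum u_{im}\le\bar p$ always.

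The sum $\sum u_{im}\mathsf E(\varepsilon_i^2|\mathcal F_{i-1})$ is at most $\bar p\mu^{1/r}$. By Markov's inequality this settles the term $m=0$ in $U$. For $m\ge1$ we use that martingale differences $d_i$ satisfy $\mathsf E|\sum d_i|^r\le2\sum\mathsf E|d_i|^r$ (von Bahr and Esseen, 1965). It gives
$$\mathsf E\Big|\sum u_{im}\{\varepsilon_i^2-\mathsf E(\varepsilon_i^2|\mathcal F_{i-1})\}\Big|^r\le2^{r+1}\mu\bar p\,(4m)^{1-r}.$$
This is summable over $m=1,2,4,\dots$, so $U=O_{\mathsf P}(1)$.

By symmetry, the $\chi_t(\varepsilon_i)$ are martingale differences. Their conditional variances are at most $\min(1,\mu t^{-2r})$. Since $|A_m^{-1/2}x_i|^2=u_{im}$ outside $T_m$,
$$\mathsf EV_m(a)\le2\bar p^{1/2}\int_a^\infty\min(1,\mu^{1/2}t^{-r})\,dt.$$
This bound is finite, free of $m$, and vanishes as $a\to\infty$. As $m^{-1/2}$ is summable over $m=1,2,4,\dots$, the remaining claims follow. ∎

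**Proof of Theorem 3.2.** *(a) A set with large probability.* Define
$$R=4U^{1/2}+2V,\qquad K=\max\Big(8R^2,\ n^{-1}\sum\varepsilon_i^2\Big),\qquad\theta^2=64g_nU/c^2.$$
Theorem 3.1, Lemma A.3 and Assumption 3.2 give $K=O_{\mathsf P}(1)$, $\theta=o_{\mathsf P}(1)$ and $\max_{i\in\tilde\zeta}v(x_i|\tilde\zeta)=O_{\mathsf P}(g_n^{1/2}/n)$. Hence, for large $n$ and with probability at least $1-2\omega$, the event $\Omega_n$ occurs, $\tilde\zeta\subset\zeta_n$, $\#(\zeta_n\setminus\tilde\zeta)\le N_n$ and
$$\theta\le\tfrac14,\qquad g_nK\le\tfrac14c^2,\qquad4c\le\min_{j\notin\zeta_n}|\varepsilon_j|,\qquad\max_{i\in\tilde\zeta}v(x_i|\tilde\zeta)\le\frac{g_n}{2n}.\tag{A.3}$$
We argue deterministically on this set.

*(b) Induction hypothesis.* Let $D^2=(b-\beta)'Q_\zeta(b-\beta)$. We claim that at the beginning of round $m$
$$\tilde\zeta\subset\zeta\subset\zeta_n,\qquad\#(C\setminus\zeta)\le m,\qquad\max_{i\in\zeta}v(x_i|\zeta)\le g_n/m,\qquad D^2\le Km.\tag{A.4}$$
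In the first round $n\le m<2n$, so (A.4) follows from (A.1) and (A.3). We assume (A.4) and prove it for $(\zeta^+,b^+)$ with $m/2$ in place of $m$.

*(c) No 'outlier' enters.* Let $e_j=x_j'(b-\beta)$. Any $j$ with $v(x_j|\zeta)\le g_n/m$ satisfies
$$e_j^2\le v(x_j|\zeta)D^2\le g_nK\le c^2/4.\tag{A.5}$$
An index admitted by (2.3) therefore has $|\varepsilon_j|\le7c/2$, so it is 'good'. All $i\in\zeta^+$ have $v(x_i|\zeta^+)\le v(x_i|\zeta)\le g_n/m$. This proves the first and third claims.

*(d) The bound on the missing points is halved.* Since $\theta\le1/4$ implies $U\le c^2$,
$$\sum_{i\in\zeta_n\setminus\zeta}u_{im}\le\frac{\#(C\setminus\zeta)}{4m}+\sum_{i\in\zeta_n\setminus C}u_{im}\le\frac14+\frac{U}{4c^2}\le\frac12.$$
Lemma A.2(b) gives $Q_\zeta\ge A_m/4$, so $v(x_i|\zeta)\le4t_{im}$ for all 'good' $i$. By (A.5), any $i\in C$ with $t_{im}\le g_n/(4m)$ has an absolute residual of at most $5c/2$ and belongs to $\zeta^+$. If $m\le2N_n$, Lemma A.2(c) shows that $\#(C\setminus\zeta^+)\le m/2$. If $m>2N_n$, then $\#(C\setminus\zeta^+)\le N_n<m/2$.

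*(e) The update contracts.* By (2.4),
$$Q_{\zeta^+}(b^+-\beta)=\sum_{i\in\zeta^+}x_i\{\psi_c(\varepsilon_i)+d_i\},\qquad d_i=e_i+\psi_c(\varepsilon_i-e_i)-\psi_c(\varepsilon_i).\tag{A.6}$$
If $|\varepsilon_i|\le c/2$, then $d_i=0$ by (A.5). Otherwise, $|d_i|\le2|e_i|\le4|e_i\varepsilon_i|/c$. For $i\in\zeta^+$ we also have $e_i^2\le D^2\min(4t_{im},g_n/m)\le4g_nu_{im}D^2$. Therefore,
$$\sum_{i\in\zeta^+}d_i^2\le64g_nUD^2/c^2=\theta^2D^2.\tag{A.7}$$

*(f) The noise term.* We split $Q_{\zeta^+}^{-1/2}\sum_{i\in\zeta^+}x_i\psi_c(\varepsilon_i)$ according to $T_m$. By (A.1), the indices in $T_m$ contribute at most $(\sum_{i\in T_m}\varepsilon_i^2)^{1/2}\le2(mU)^{1/2}$.

As $\psi_c(\varepsilon_i)=0$ on $\zeta_n\setminus C$, the sum over $\zeta^+\setminus T_m$ equals the sum over $\zeta_n\setminus T_m$ less the sum over $C\setminus(\zeta^+\cup T_m)$. Normalize these two sums by $A_m^{-1/2}$. The first has norm at most $V_m(0)$ by (A.2). The second has at most $m$ terms, so its norm is at most $(mU)^{1/2}$ by the Cauchy-Schwarz inequality. Since $Q_{\zeta^+}\ge A_m/4$, the whole noise term is at most $4(mU)^{1/2}+2V_m(0)\le Rm^{1/2}$.

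*(g) Conclusion.* Combining (f) with (A.1), (A.6) and (A.7) gives
$$|Q_{\zeta^+}^{1/2}(b^+-\beta)|\le Rm^{1/2}+\theta D\le(8^{-1/2}+\tfrac14)(Km)^{1/2}\le(Km/2)^{1/2}.$$
This completes the induction. After the round $m=1$ we have $\hat\zeta\subset\zeta_n$ and $\#(C\setminus\hat\zeta)\le1/2$, so $C\subset\hat\zeta$. ∎

### A.3 Asymptotic expansion

**Proof of Theorem 3.3.** We work on the set from the previous proof. Let $M=Q^{-1/2}Q_{\hat\zeta}Q^{-1/2}$. Then $I_p-M\ge0$. Since $A_0\le Q$,
$$\operatorname{tr}(I_p-M)\le\sum_{i\in\zeta_n\setminus C}t_{i0}\le U/(4c^2)=o_{\mathsf P}(1),$$
which proves (b).

Let $Z=Q^{-1/2}\sum x_i\varepsilon_i=Q^{1/2}(\hat\beta_{\zeta_n}-\beta)$. By (A.2), $|Z|\le V_0(0)=O_{\mathsf P}(1)$. Apply (A.6) in the last round, noting that $\psi_c(\varepsilon_i)=0$ on $\zeta_n\setminus\hat\zeta$. With (A.1), (A.2) and (A.7) this gives
$$|MQ^{1/2}(\hat\beta-\beta)-Z|\le V_0(c)+\theta K^{1/2}.$$
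As $\mathsf P(c\ge c_n^{1/2})\to1$, the bound is $o_{\mathsf P}(1)$ by Lemma A.3. This proves (a).

For (c), note that $\#(\zeta_n\setminus\hat\zeta)\le\sum\varepsilon_i^2/(4c^2)=o_{\mathsf P}(n)$ and
$$\sum_{i\in\zeta_n\setminus\hat\zeta}\varepsilon_i^2\le(2c)^{2-2r}\sum|\varepsilon_i|^{2r}=o_{\mathsf P}(n).$$
For both $\hat\beta$ and $\hat\beta_{\zeta_n}$, the vector of 'good' residuals is within Euclidean distance $O_{\mathsf P}(1)$ of the vector of 'good' errors. Hence, both variance estimators equal $h^{-1}\sum\varepsilon_i^2+o_{\mathsf P}(1)$. ∎

### A.4 A lower bound

**Proof of Theorem 3.4.** *(a) Construction.* Let the index $*$ attain the maximum in $L(\zeta_n)$, and let $\mathcal E=\{L(\zeta_n)\ge\eta\Delta_n^2\}$. The supremum defining $v$ is attained, also when it is infinite. On $\mathcal E$ there is therefore a vector $\delta$, depending only on the 'good' regressors, with
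$$x_*'\delta=2\Delta_n,\qquad\sum_{i\in\zeta_n\setminus\{*\}}(x_i'\delta)^2\le4/\eta.$$
Put $\delta=0$ outside $\mathcal E$.

Give all 'outliers' the regressor $x_*$. The first has error $\pm2\Delta_n+\varepsilon'$, where $\varepsilon'$ is an independent draw from $f$. The others have independent $\mathsf N(0,s^2)$ errors with $s=n^2\Delta_n$. Then (2.2) holds. Put the observations in a uniformly random order. Let $\mathsf P^\pm_\beta$ be the distribution of the sample given the 'good' regressors.

*(b) Comparing $\mathsf P^+_\beta$ and $\mathsf P^-_{\beta+\delta}$ on $\mathcal E$.* Consider the responses of observation $*$ and of the first 'outlier', less $x_*'\beta$. They are $(\varepsilon_*,2\Delta_n+\varepsilon')$ in the first case and $(2\Delta_n+\varepsilon_*,\varepsilon')$ in the second. Up to order, these have the same distribution. The other 'outlier' responses are shifted by $2\Delta_n$, at a total variation cost of $O(1/n)$. The other 'good' responses are shifted by $x_i'\delta$.

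The affinity $a(t)=\int\{f(u)f(u-t)\}^{1/2}du$ is continuous and positive. It is at least $1-\mathcal It^2/8$, where $\mathcal I$ is the Fisher information. Hence, there is a constant $B$ with $a(t)\ge\exp(-Bt^2)$ for $t^2\le4/\eta$. The other 'good' responses thus have joint affinity at least $\exp(-4B/\eta)$. One minus the total variation distance is at least half the squared affinity. With $\alpha=\exp(-8B/\eta)/4$, the two distributions are therefore within total variation distance $1-2\alpha+O(1/n)$.

Since $|Q^{1/2}\delta|\ge2\Delta_n$, the inequalities $|Q^{1/2}(b-\beta)|<\Delta_n$ and $|Q^{1/2}(b-\beta-\delta)|<\Delta_n$ cannot both hold. The probabilities of the event in the theorem under $\mathsf P^+_\beta$ and $\mathsf P^-_{\beta+\delta}$ thus sum to at least $2\alpha-O(1/n)$.

*(c) Non-random parameters.* Draw the sign at random, and draw $\beta$ from $\mathsf N(0,t^2I_p)$. Choose $t$ so large that the expected total variation distance between $\mathsf N(0,t^2I_p)$ and $\mathsf N(\delta,t^2I_p)$ is at most $1/n$. By (b), the probability in the theorem, averaged over $\beta$, the sign and the order, is at least $\alpha\mathsf P(\mathcal E)-O(1/n)$. Some fixed choice of these three does at least as well.

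*(d) Model 1.* Take $\xi_j\sim\mathsf N(\pm\Delta_n,1)$ for the first 'outlier' and $\xi_j\sim\mathsf N(0,s^2)$ for the others. The extreme 'good' errors are $\pm\Delta_n+o_{\mathsf P}(1)$. Given the 'good' data, the 'outlier' errors are therefore within total variation distance $o_{\mathsf P}(1)$ of those in (a). This changes the bound by $o(1)$. ∎

### A.5 Main result

**Lemma A.4.** *Let the 'good' regressors be i.i.d. copies of $x$ that generate $\mathcal F_0$, and let $h/n\to\lambda>0$. If $g_n$ is non-decreasing and $\mathsf P(L_n>g_n)\to0$, then Assumption 3.3(A) holds.*

**Proof.** Given $\#J_\rho=k$, the event $L(J_\rho)>g_n$ has probability at most $\mathsf P(L_k>g_k)$. Further, $\#J_\rho$ diverges in probability, uniformly in $\rho\ge M_n/n$. Hence, the maximum $\bar\pi_n$ of $\mathsf E\pi_n(\rho)$ over these $\rho$ vanishes.

Next, we adapt the variance bound for U-statistics of Hoeffding (1948). For a fixed set $J$, let $\phi_J=1_{\{L(J)>g_n\}}$ have the orthogonal Hoeffding decomposition $\sum_{S\subset J}\phi_{J,S}$. With $P_J=\mathsf P(J_\rho=J)$, the components of $\pi_n(\rho)$ are $\pi_S=\sum_{J\supset S}P_J\phi_{J,S}$. The Cauchy-Schwarz inequality gives
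$$\mathsf E\pi_S^2\le\rho^{\#S}\sum_{J\supset S}P_J\mathsf E\phi_{J,S}^2.$$
Summing over non-empty $S$ shows that $\operatorname{Var}\pi_n(\rho)\le\rho\bar\pi_n$. The values $\rho=1/2,1/4,\dots$ sum to one. Chebyshev's inequality therefore gives $\mathsf P\{\max_\rho\pi_n(\rho)>\bar\pi_n+\omega\}\le\bar\pi_n/\omega^2\to0$ for all $\omega>0$. ∎

**Proof of Theorem 3.5.** Clearly, (c) implies (b).

*(a) implies (c).* We have $1+L_n=o_{\mathsf P}(\Delta_n^2)$, so $\Delta_n\to\infty$. Choose positive $\eta_n\to0$ with $\mathsf P(L_n>\eta_n\Delta_n^2)\to0$, and put
$$g_n=\Delta_n+\max_{k\le n}\eta_k\Delta_k^2,\qquad c_n=(g_n\Delta_n^2)^{1/4}.$$
Then $g_n$ is non-decreasing, diverges and is $o(\Delta_n^2)$. Assumption 3.2 follows, and Lemma A.4 gives Assumption 3.3.

Finite Fisher information makes $f$ bounded, so Assumption 3.1(i) holds. Part (iv) follows from Markov's inequality. By compactness, $\sup_{|\delta|=1}\mathsf P(|x'\delta|\le a)$ tends to $\xi_0=\sup_{\delta\ne0}\mathsf P(x'\delta=0)$ as $a\to0$. The uniform law of large numbers for slabs then gives part (iii) for any $\xi\in(\xi_0,2-\lambda^{-1})$. Choose $\kappa$ as in part (ii). Theorems 3.2 and 3.3 now apply. This includes Model 1, which satisfies (2.2) with $\Delta_n^2=\log n$.

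*(b) implies (a) when $\Delta_n\to\infty$.* If (a) fails, there is an $\eta>0$ with $\mathsf P(L_k\ge\eta\Delta_k^2)\ge\eta$ for infinitely many $k$. Take $h=\lceil\lambda n\rceil$. Each $k$ equals $h$ for some $n\le2k$, and then $\Delta_n\le\Delta_{2k}=O(\Delta_k)$. By Theorem 3.4, every estimator has a contamination sequence along which $Q^{1/2}(b-\beta)$ is not $O_{\mathsf P}(1)$. As $Q^{1/2}(\hat\beta_{\zeta_n}-\beta)=O_{\mathsf P}(1)$, statement (b) fails. For Model 1, use the last part of Theorem 3.4.

*(b) fails when $\bar\Delta=\sup_n\Delta_n<\infty$.* In this case (a) also fails. Take $h=\lceil\lambda n\rceil$, and note that $Q$ is invertible with probability tending to one. Let $z_i=Q^{-1/2}x_i$. Let $T$ consist of the $n-h$ 'good' indices with the largest $|z_i|$, so that $\sum_{i\in T}|z_i|^2\ge p(n-h)/h$. Pair each $i\in T$ with an 'outlier' that has regressor $x_i$. Its error is $-\varepsilon_i$ if $|\varepsilon_i|\ge\bar\Delta$, and $\bar\Delta$ otherwise. Put the observations in a uniformly random order. An estimator with the oracle property retains it, since the property holds along every sequence of orders.

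For each $i\in T$ with $|\varepsilon_i|\ge\bar\Delta$, change the sign of $\varepsilon_i$ and exchange the positions of $i$ and its partner. This preserves the joint distribution of regressors, errors and order. It leaves the observed sample and $Q$ unchanged. However, it changes $Q^{1/2}\hat\beta_{\zeta_n}$ by $-2W$, where
$$W=\sum_{i\in T}z_i\varepsilon_i1_{(|\varepsilon_i|\ge\bar\Delta)}.$$
The oracle property would thus force $W=o_{\mathsf P}(1)$.

Given the regressors and the $|\varepsilon_i|$, the sum $W$ has independent random signs. Its conditional second moment $S$ is at least $\bar\Delta^2\sum_{i\in T}|z_i|^21_{(|\varepsilon_i|\ge\bar\Delta)}$, and its conditional fourth moment is at most $3S^2$. The Paley-Zygmund inequality gives $|W|^2\ge S/2$ with conditional probability at least $1/12$. The last sum lies in $[0,p]$ and its mean is bounded away from zero. Hence, $W$ is not $o_{\mathsf P}(1)$. ∎

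## B Details for the examples

**Example 4.2.** Choose $a_n=n^{1/\nu+o(1)}$ with $n\mathsf P(|z|>a_n)\to1$. By the point process limit for regularly varying vectors (Resnick, 2007), $\max_i|z_i|=O_{\mathsf P}(a_n)$, and $a_n^{-2}\sum_{i\le n}z_iz_i'$ converges in distribution to $\sum_k\Gamma_k^{-2/\nu}\Theta_k\Theta_k'$. Here, the $\Gamma_k$ are Poisson arrival times and the $\Theta_k$ are i.i.d. from the spectral measure. The limit is almost surely positive definite.

For each $\omega>0$ we have $\sum_{i\le n}|z_i|=O_{\mathsf P}(n^{\max(1,1/\nu)+\omega})$, so this sum is $o_{\mathsf P}(n^{1/2}a_n)$. Let $B_n=\operatorname{diag}(n^{-1/2},a_n^{-1}I_{p-1})$. Then $\max_i|B_nx_i|=O_{\mathsf P}(1)$, and $(B_nQ_\zeta B_n)^{-1}=O_{\mathsf P}(1)$ when $\zeta$ is the first or the second half of the sample. Deleting one observation leaves one half intact, so $L_n=O_{\mathsf P}(1)$.

**Example 4.3.** Order the sample so that $E_1>E_2>\cdots$. Then $L_n=x_1^2/\sum_{k\ge2}x_k^2$, the spacing $E_1-E_2$ is standard exponential, and $E_2/\log n\to1$ in probability. We may assume $E_2\ge1$.

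If $\gamma\le1$, then $L_n\le\exp\{2(E_1-E_2)\}=O_{\mathsf P}(1)$.

If $\gamma>1$, then $\sum_{k\ge2}(x_k/x_2)^2\le\sum_{k\ge2}e^{2(E_k-E_2)}$. This is $O_{\mathsf P}(1)$, as $e^{2E}$ is Pareto with index $1/2$. Meanwhile, $\log(x_1/x_2)\ge E_2^{\gamma-1}(E_1-E_2)$. Hence, $L_n/\log n\to\infty$ in probability.

**Example 4.4.** Raising the slope by $\varepsilon_j/n=d+o_{\mathsf P}(1)$ fits all 'outliers' exactly. Add the $2h-n$ best fitting 'good' observations. The resulting $h$-subset has a residual sum of squares of at most $(2h-n)\{1+100d^2/3+o_{\mathsf P}(1)\}$. For small $d$, this is below the value $h\{1+o_{\mathsf P}(1)\}$ for $\zeta_n$. With probability tending to one, the LTS subset therefore contains an 'outlier', whose residual is $O_{\mathsf P}(n^{1/2})$. It follows that the LTS estimator is at a distance of at least $d-o_{\mathsf P}(1)$ from $\beta$.

## References

Atkinson, A. C. and Riani, M. (2000). *Robust Diagnostic Regression Analysis*. Springer.

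Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. *J. R. Stat. Soc. B* 85, 886–912.

Berenguer-Rico, V. and Nielsen, B. (2023). Least trimmed squares asymptotics: Regression with leverage. Nuffield Discussion Paper 2023-W01. Revised for *Econometric Theory* as Least trimmed squares: Nuisance parameter free asymptotics. Our comparisons refer to the discussion paper.

Berenguer-Rico, V. and Nielsen, B. (2026). Least trimmed squares: Cointegration and outliers. *Oxford Bull. Econ. Stat.*

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proc. ITCS*. arXiv:1408.5099.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

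Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.* 30, 583–616.

Hadi, A. S. and Simonoff, J. S. (1993). Procedures for the identification of multiple outliers in linear models. *J. Amer. Statist. Assoc.* 88, 1264–1272.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1, 799–821.

Johansen, S. and Nielsen, B. (2019). Boundedness of M-estimators for linear regression in time series. *Econometric Theory* 35, 653–683.

Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4, 51–67.

Pensia, A., Jog, V. and Loh, P.-L. (2020). Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976.

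Resnick, S. I. (2007). *Heavy-Tail Phenomena*. Springer.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

Rousseeuw, P. J. (1994). Unconventional features of positive-breakdown estimators. *Statist. Probab. Lett.* 19, 417–431.

Stefanski, L. A. (1991). A note on high-breakdown estimators. *Statist. Probab. Lett.* 11, 353–358.

Sun, Q., Mao, R. and Zhou, W.-X. (2021). Adaptive capped least squares. arXiv:2107.00109.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.
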